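# Limits of the Semidefinite Programming Approach to Moment Bounds for Convex Classes of Univariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal moment bounds for symmetric or unimodal univariate distributions, and for those with convex densities, are the values of semidefinite programs. We show that this fails for the neighboring properties of higher order convexity, smoothness and skewness. The closure of the set of the first $n$ moments is not a projection of the solution set of any linear matrix inequality in the following cases: densities on $[0,1]$ with $f^{(k)}\ge0$, for $k\ge3$ and $n\ge 2k+3$; densities on the line with $|f^{(k)}|\le L$, for $k\ge2$ and $n$ large; and distributions whose right tail dominates their left tail, for $n\ge10$. For stochastically ordered pairs on the line, a semidefinite representation exists if and only if $n\le3$. We also determine which classes defined by signs of derivatives are representable for every $n$, provided that the signs are constant, or alternate, or involve orders at most five. These classes are all generated by one-parameter families.

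## 1 Introduction

Suppose that the law of a real random variable $X$ belongs to a convex class $\mathcal P$ and that some of its moments are known. The best upper bound on a further expectation is the value of

$$(P)\qquad \sup_{\mathcal P}\ E[\phi(X)]\quad\text{s.t.}\quad E[X^j]=\mu_j,\quad j=1,\dots,d .$$

For polynomial $\phi$, this is a linear optimization problem over the set of moment vectors of $\mathcal P$. Whether it is a semidefinite program (SDP) is therefore a question about that set.

Moment problems with shape restrictions have a long history, for which see Karlin and Studden [9] and Winkler [17]. Bertsimas and Popescu [1] formulate the unrestricted problem as an SDP. Popescu [12] does so for classes generated by a suitable one-parameter family, such as pairs of Diracs, uniforms, triangulars or trapezoidals. She also indicates that piecewise polynomial generators should accommodate higher order convexity and smoothness. Rosen, Scholten and Vinzant [13] describe the monotone moment cones in detail. Other restrictions on densities have been handled through infinite sequences of matrix inequalities [10] or through polynomial densities [5].

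We ask whether the one-parameter hypothesis in [12] belongs only to the method, or whether natural univariate classes beyond it have no exact SDP at all.

We show that several of the nearest classes have none. These are the classes with a sign condition on one derivative of order at least three (Corollary 1), with a bound on one derivative of order at least two (Theorem 3), and with symmetry relaxed to skewness (Theorem 5). In each case the failure holds for all $n$ above an explicit bound. For two stochastically ordered variables it begins at exactly four moments (Theorem 4). For broad families of derivative sign conditions we obtain a converse to [12]: a class that is representable for all $n$ is generated, up to closure, by finitely many one-parameter families.

For example, consider densities on $[0,1]$ with $f'''\ge0$. If $f$ is also known to be increasing, or to be concave, then Problem (P) is an SDP for any number of moments. If $f$ is instead known to be convex, no SDP of any size describes its first nine moments.

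The first convex semi-algebraic sets without a semidefinite representation are due to Scheiderer [15]. He shows that every semi-algebraic set of dimension at least two has *some* polynomial image whose closed convex hull is not representable, whereas closed convex hulls of curves always are [14]. Later examples include separable states [6], copositive matrices [3] and a hyperbolicity cone [11]. We know of no earlier example given by a classical property of univariate distributions.

Our method starts from Scheiderer's necessary condition, which is related to the factorization theorem of Gouveia, Parrilo and Thomas [8]. We follow Fawzi [6] in expressing it through semi-algebraic functions and their Puiseux expansions. Sums of squares with fractional exponents also drive the work of Bodirsky, Kummer and Thom [3]. What we add are obstructions located on the *edge* of a two-parameter family of distributions, where two atoms meet, or where a knot of a spline meets its zero.

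Section 2 sets up the problem and reviews the necessary condition. Section 3 develops the obstructions. Sections 4, 5 and 6 apply them to higher order convex, smooth, and ordered or skewed distributions. Section 7 lists the cases that remain open.

## 2 Moment Sets and Semidefinite Representations

### 2.1 The Problem and Notation

A set is *semidefinite representable* (SDR) if it is an affine image of the solution set of a linear matrix inequality (LMI). This property is preserved by affine sections, closures, conic hulls and conic duality [7, 15].

Given a convex class $\mathcal P$, consider its members with finite $n$th moment. Let $K_n$ be the closed cone generated by their vectors $(1,E[X],\dots,E[X^n])$. A polynomial $p$ of degree at most $n$ is *valid* if $E[p(X)]\ge0$ for all these members. The valid polynomials form the dual cone of $K_n$, which defines the feasible set of the dual of (P).

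**Definition 1** *The class $\mathcal P$ is $n$-representable if $K_n$ is SDR.*

Equivalently, the closure of the set of moment vectors is SDR, or the cone of valid polynomials is SDR. This says that a single LMI, independent of the data, gives the optimal bound for every polynomial objective of degree at most $n$. The formulations in [12] are of this kind.

We write $z_+=\max(z,0)$ and denote the Dirac measure at $t$ by $\delta_t$. The letter $C$ denotes constants independent of a parameter $\rho\downarrow0$.

### 2.2 A Necessary Condition

An *edge space* is a finite dimensional real vector space $V$ of series

$$\gamma(x,h)=\sum_{j,\alpha}\gamma_{j,\alpha}\,x^jh^\alpha,\qquad j\in\{0,1,2,\dots\},\quad \alpha\in\{0,\tfrac1N,\tfrac2N,\dots\},$$

for a fixed integer $N$, which converge absolutely for small $|x|$ and small $h\ge0$. Let $\Sigma V^2$ be the cone of sums of squares of elements of $V$. Each member of $\Sigma V^2$ equals $|\gamma|^2$ for a vector $\gamma$ with $\dim V$ entries in $V$.

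**Lemma 1** *Let $K$ be SDR, let $I$ be an open interval, and let $v:I\times(0,\eta)\to K$ be bounded and semi-algebraic. There exist $u\in I$ and an edge space $V$ such that, for every affine function $\ell\ge0$ on $K$, the function $\ell(v(u+x,h))$ belongs to $\Sigma V^2$ near the origin.*

**Lemma 2** *Let $V$ be an edge space.*

(a) *Fix $\theta>0$ and $(j,\alpha)$. For all $\gamma\in V$ and all small $\rho$,*
$$|\gamma_{j,\alpha}|\le C\rho^{-j-\theta\alpha}\sup\{|\gamma(x,h)|:\ |x|\le\rho,\ 0<h\le\rho^\theta\}.$$

(b) *If $F_\rho\in\Sigma V^2$ and $F_\rho(\rho x,\rho h)\to F(x,h)$ uniformly on bounded subsets of $\{h>0\}$, then $F$ is a sum of squares of polynomials in $x$ and $h^{1/N}$.*

Both lemmas are proved in Appendix A. We apply Lemma 1 to $K=K_n$, taking for $v(t,h)$ the moments of a *test family* of positive multiples of members of $\mathcal P$. The functions $\ell$ come from valid polynomials, which may depend on the point $u$.

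## 3 Obstructions for Two-Parameter Families

### 3.1 Two Polynomials on a Half-Plane

The next result supplies limits that contradict Lemma 2(b). Define

$$P_+(x)=\tfrac12x^4-\tfrac23x^3-x^2+2x+\tfrac{11}6,\qquad P_-(x)=P_+(x)-(x^2-1)^2. \tag{1}$$

**Proposition 1** *Neither of the following is a sum of squares of polynomials in $x$ and $h^{1/N}$, for any $N$:*

(a) *$F=A\,T(x)^2-qxh^{q-1}+(q-1)h^q$, where $A>0$, $q\ge2$ is an integer, $r=\lfloor q/2\rfloor+2$ and $T(x)=\prod_{l=1}^r(x+l)$;*

(b) *$F=P_+(x+h)-P_-(x)$.*

**Proof:** Suppose that $F=|\gamma|^2$. We use the fact that terms of highest weight cannot cancel in a sum of squares.

(a) Give $x$ weight $1/r$ and $h$ weight $2/q$. The monomials of $F$ have weight at most 2, so those of $\gamma$ have weight at most 1. The coefficient $\beta(x)$ of $h^{(q-1)/2}$ in $\gamma$ therefore has degree at most $r/q$.

For $l=1,\dots,r$ we have $F(-l,h)=ql\,h^{q-1}+O(h^q)$, which forces $|\beta(-l)|^2=ql$. Thus $|\beta(x)|^2+qx$ has $r$ roots, while its degree is at most $\max(1,2\lfloor r/q\rfloor)<r$. It must vanish identically, which is impossible for $x>0$.

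(b) With $z=x+h/2$, direct expansion gives

$$F=\big(z^2+\tfrac34h^2-h-1\big)^2+\tfrac43h^3-\tfrac12h^4. \tag{2}$$

The total degree of $\gamma$ is at most 2. So $\gamma=\gamma_2z^2+\gamma_1(h)z+\gamma_0(h)$, where $\gamma_2$ is constant and all exponents in $\gamma_1$ are at most 1.

On both lines $z=\pm(1+h/2)$ we have $F=O(h^3)$, hence $\gamma=O(h^{3/2})$. Subtracting the two restrictions gives $\gamma_1=O(h^{3/2})$, so $\gamma_1=0$. The identity $F=|\gamma_2z^2+\gamma_0|^2$ then remains true when $z^2$ is replaced by any real number. By (2), this requires $\frac43h^3\ge\frac12h^4$, which fails at $h=3$. $\square$

### 3.2 A Coefficient Obstruction

The second obstruction compares two different scales. For an integer $M\ge1$ and a polynomial $e$ with $e(0)=1$, set

$$\epsilon=\rho^{4/3},\qquad c=\rho^{2M+3},\qquad U_\rho(z)=e(z)\,z^{2M-1}(z-\epsilon). \tag{3}$$

**Proposition 2** *Let $\Gamma(x,h)$ be a polynomial with $\Gamma(-h,h)=O(h^{2M+1})$. Suppose that, for $h>0$ and $(x,h)$ in a fixed neighborhood of the origin,*

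$$F_\rho(x,h)=\int_{x-h^2}^{x}U_\rho(z)\,dz+c\,\Gamma(x,h)+R_\rho(x,h),\qquad |R_\rho|\le C(|x|+h)^{4M+6}.$$

*Then, for any edge space $V$, we have $F_\rho\notin\Sigma V^2$ for all small $\rho$.*

**Proof:** Suppose that $F_\rho=|\gamma|^2$ for arbitrarily small $\rho$, with $\gamma$ depending on $\rho$. For $\theta\in\{\frac12,\frac32\}$ we have $F_\rho\le C\rho^{2M+2\theta}$ on the box $|x|\le\rho$, $h\le\rho^\theta$. Lemma 2(a) gives $|\gamma_{j,\alpha}|\le C\rho^{M-j+\theta(1-\alpha)}$. Taking the better value of $\theta$, we obtain

$$|\gamma_{j,\alpha}|\le C\rho^{\,M+1-(j+\alpha)+|1-\alpha|/2}. \tag{4}$$

The remainder $R_\rho$ has a convergent expansion, because the other terms do. Its bound excludes monomials of total degree below $4M+6$. Comparing coefficients of $x^{2M-1}h^2$ therefore gives

$$-\epsilon+O(c)=\sum_{j+j'=2M-1,\ \alpha+\alpha'=2}\langle\gamma_{j,\alpha},\gamma_{j',\alpha'}\rangle. \tag{5}$$

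We claim that each of the finitely many terms on the right is $O(\rho^{3/2})$. Put $\tau=|1-\alpha|=|1-\alpha'|$. By (4) the term is $O(\rho^{1+\tau})$, which suffices if $\tau\ge\frac12$.

Now let $\tau<\frac12$. By symmetry assume $j\le M-1$, so that $d=j+\alpha<M+\frac12$. Since $F_\rho(-h,h)=O(h^{2M+1})$, we have $\gamma(-h,h)=O(h^{M+1/2})$. The coefficient of $h^d$ in $\gamma(-h,h)$ thus vanishes:

$$\sum_{0\le l\le d}(-1)^l\gamma_{l,d-l}=0 .$$

For $l\ne j$ we have $|1-(d-l)|\ge1-\tau$. Applying (4) to these terms gives

$$|\gamma_{j,\alpha}|\le C\rho^{M+1-d+(1-\tau)/2}.$$

Multiplying by the bound (4) for $\gamma_{j',\alpha'}$ proves the claim.

Equation (5) now gives $\rho^{4/3}=O(\rho^{3/2})$, a contradiction. $\square$

### 3.3 Constructing Valid Polynomials

Fix $a<0<b$ and $m\ge2$. Put $q=m-1$ and $D=(-1)^q\,d^m/dz^m$, so that $D(t-z)_+^q=-q!\,\delta_t$. Let $w=W+c_0z_+^q$, where $W$ is a polynomial and $c_0\ge0$. If $w$ vanishes to order $m$ at $a$ and $b$, integration by parts gives

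$$-\int_a^bW^{(m)}g=\int_a^b w\,Dg+c_0\,q!\,g(0) \tag{6}$$

whenever $g^{(m)}$ is a finite measure. The left side integrates $g$ against a polynomial. The right side combines a constraint on $g^{(m)}$ with the constraint $g(0)\ge0$.

**Lemma 3** *Let $e$ be a polynomial with $e(0)=1$ and all roots in $[a,b]$, and let $s>0$ be even.*

(a) *There is a polynomial $H$, divisible by $z^s$ and of degree less than $s+\deg e$, such that $\psi=H+z_+^q$ vanishes at each root of $e$ to at least the same order. Moreover, on $[a,b]$,*
$$\tfrac12z_+^q-Cz^s\le\psi/e\le2z_+^q+Cz^s .$$

(b) *Take $M=2q+5$ and $s=2M$. In the notation (3), the weight $w_\rho=U_\rho+c\psi$ satisfies $w_\rho/e\ge0$ on $[a,b]$ for small $\rho$.*

**Proof:** (a) Hermite interpolation gives $H$. Near 0 the inequalities follow from $\frac12\le e\le2$. Away from 0 they hold for large $C$, since $\psi/e$ is bounded.

(b) For small $\rho$, part (a) gives
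$$w_\rho/e\ge\tfrac12z^{2M}-\epsilon z^{2M-1}+\tfrac c2z_+^q .$$
This is nonnegative if $z\le0$ or $z\ge2\epsilon$. In between, $\epsilon z^{2M-1}\le(2\epsilon)^{2M-q}z^q$. Finally, $\epsilon^{2M-q}=\rho^{4q+40/3}$ is negligible compared with $c=\rho^{4q+13}$. $\square$

To create the integral in Proposition 2 we perturb densities by

$$\nu_{t,h}(z)=\frac1{q!}\int_{t-h^2}^t(y-z)_+^q\,dy .$$

Its derivatives of order at most $q$ are $O(h^2)$ on bounded sets, and

$$0\le\nu_{t,h}\le \frac{h^2(t-z)_+^q}{q!},\qquad D\nu_{t,h}=-\mathbf 1_{[t-h^2,t]},\qquad q!\,\nu_{t,h}(0)=\int_{t-h^2}^tz_+^q\,dz. \tag{7}$$

## 4 Distributions with Higher Order Convex Densities

A *sign pattern* of order $k\ge1$ is a vector $\sigma\in\{-1,0,1\}^{k+1}$ with $\sigma_0=1$ and $\sigma_k\ne0$. Let $\mathcal P_\sigma$ be the class of densities on $[0,1]$ with $\sigma_jf^{(j)}\ge0$ on $(0,1)$ for $0\le j\le k$, in the sense of distributions. A zero entry imposes no condition.

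Dilating about $\frac12$, mollifying and normalizing shows that members in $C^\infty[0,1]$ are $L^1$-dense in $\mathcal P_\sigma$. Validity of a polynomial need only be checked on these.

**Definition 2** *An index $i$ is loose if $i\le k-3$, $\sigma_i\ne0$, $\sigma_{i+1}=0$ and $\sigma_{i+2}\ne-\sigma_i$.*

At a loose index, the nonnegative function $\sigma_if^{(i)}$ is required to be neither monotone nor concave. It may therefore touch zero in the interior.

### 4.1 Patterns without Loose Indices

This case follows the method of [12].

**Theorem 1 (Representable Patterns)** *If $\sigma$ has no loose index, then $\mathcal P_\sigma$ is generated, up to closure, by at most two one-parameter families of splines and finitely many polynomials. It is $n$-representable for every $n$.*

**Proof:** Let $f\in\mathcal P_\sigma$ be smooth. We descend through the indices $j$ with $\sigma_j\neq0$. At each one, we write $f^{(j)}$ as a nonnegative mixture of generators that satisfy the sign conditions of orders at least $j$.

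If $k\ge2$, $\sigma_{k-1}=0$ and $\sigma_{k-2}=\sigma_k$, start at $j=k-2$. The function $\sigma_kf^{(k-2)}$ is nonnegative and convex. Taylor's formula at its minimizer expresses it as a mixture of $1$, $(z-t)_+$ and $(t-z)_+$, with $t\in[0,1]$. In all other cases start at $j=k$, with generators $\sigma_k\delta_t$.

Let $i<j$ be the next index with $\sigma_i\ne0$, and put $g=\sigma_if^{(i)}$. Since no index is loose, there are two cases.

- If $j=i+1$, then $g$ is monotone in a known direction, so $g\ge0$ reduces to a condition at one known endpoint. Replace each generator by its primitive vanishing there, and add the generator $\sigma_i$.
- If $j=i+2$ and $\sigma_j=-\sigma_i$, then $g$ is concave, so $g\ge0$ reduces to conditions at both endpoints. Replace each generator by its second primitive vanishing at 0 and 1, and add $\sigma_iz$ and $\sigma_i(1-z)$.

The new generators have sign $\sigma_i$ and generate $f^{(i)}$.

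At order 0, each parametric generator is a multiple of $(z-t)_+^{k-1}$ plus a polynomial in $(z,t)$. Validity of $p$ thus amounts to finitely many linear inequalities and the nonnegativity on $[0,1]$ of at most two polynomials in $t$, whose coefficients are linear in $p$. This is an SDR condition [12, Proposition 2]. $\square$

### 4.2 Patterns with a Loose Index

We say that $\sigma$ is *constant from $i$* if the nonzero numbers $\sigma_j$, $j\ge i$, are all equal. It is *alternating from $i$* if the same holds for the numbers $(-1)^j\sigma_j$.

**Theorem 2 (Non-representable Patterns)** *Let $i$ be a loose index of $\sigma$.*

(a) *If $\sigma$ is constant or alternating from $i$, then $\mathcal P_\sigma$ is not $n$-representable for any $n\ge2k+3$.*

(b) *If $k-i$ is odd or $\sigma_k=-\sigma_i$, then $\mathcal P_\sigma$ is not $n$-representable for any $n\ge5k+6$.*

**Proof:** Suppose that $\mathcal P_\sigma$ is $n$-representable. Put $m=k-i\ge3$, $q=m-1$ and $g=\sigma_if^{(i)}$. We begin with three observations common to both parts.

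First, the reflection $z\mapsto1-z$ replaces $\sigma_j$ by $(-1)^j\sigma_j$. It preserves representability and loose indices.

Second, on a compact interval, the derivatives of orders $0,\dots,d$ of a polynomial of degree $d$ can be given any signs and made as large as we wish. To do so, integrate from the top order down, choosing large constants. It therefore suffices to give a uniformly bounded test family $g_{t,h}$ obeying the conditions of orders at least $i$. We recover $f_{t,h}$ by integrating $\sigma_ig_{t,h}$ from 0 a total of $i$ times, and adding a fixed polynomial of degree less than $i$ that enforces the lower order conditions. In both parts $t\in(\frac12,1)$, $h$ is small, and the moments of $f_{t,h}$ are polynomials in $(t,h)$.

Third, once Lemma 1 has provided $u$ and $V$, we move the origin to $u$. Then $t$ becomes $x$ and the support is $[a,b]=[-u,1-u]$. Let
$$e=(1-z/a)^k(1-z/b)^k,$$
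which is nonnegative on $[a,b]$. Suppose that $w=W+c_0z_+^q$ vanishes to order $k$ at $a$ and $b$. By (6) and $i$ further integrations by parts, the polynomial $p=(-1)^{i+1}\sigma_iW^{(k)}$ satisfies

$$\int_a^bpf=\int_a^bw\,Dg+c_0\,q!\,g(0). \tag{8}$$

(a) After a reflection, $\sigma$ is alternating from $i$, and so $Dg\le0$ throughout the class. Take

$$g_{t,h}(z)=(t-z)_+^q-qh^{q-1}(t-z)+(q-1)h^q .$$

This is a convex function minus one of its tangents, so it is nonnegative. Also $(-1)^lg_{t,h}^{(l)}\ge0$ for $2\le l\le m$, and no condition is imposed for $l=1$.

Let $r$ and $T$ be as in Proposition 1(a), and take $\psi$ from Lemma 3(a) with $s=2r$. Define

$$w=\psi-A\,e(z)\big(\rho^qT(z/\rho)^2+\rho^{2r}\big),$$

for which $c_0=1$. We have $y_+^q\le T(y)^2$ and $y^{2r}\le C(T(y)^2+1)$ for all real $y$, and $2r>q$. Hence, for a large fixed $A$, Lemma 3(a) gives $w\le0$ on $[a,b]$ for all $\rho\le1$. By (8), $p$ is valid. Its degree is at most $k+2r\le2k+3$.

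On the test family, (8) gives

$$F_\rho(x,h):=\frac{\rho^{-q}}{q!}\int pf_{x,h}=\rho^{-q}\big(-W(x)-qxh^{q-1}+(q-1)h^q\big).$$

Since $H(\rho x)=O(\rho^{2r})$ and $e(0)=1$, we have $-\rho^{-q}W(\rho x)\to A\,T(x)^2$. So $F_\rho(\rho x,\rho h)$ converges to the polynomial of Proposition 1(a). As $F_\rho\in\Sigma V^2$, this contradicts Lemma 2(b).

(b) After a reflection if needed, $\sigma_i\sigma_k=(-1)^q$, and so $Dg\ge0$ throughout the class. Choose a polynomial $G$ of degree $q$ such that, on $[0,2]$,
$$G''\ge2,\qquad \sigma_i\sigma_{i+l}G^{(l)}\ge1\quad\text{whenever }2\le l\le q\text{ and }\sigma_{i+l}\ne0 .$$
This is possible because $\sigma_{i+2}\ne-\sigma_i$. Let $G_\xi$ be $G$ minus its tangent at $\xi$, and take

$$g_{t,h}=G_{t+h}-\nu_{t,h}.$$

By (7), $g_{t,h}\ge(z-t-h)^2-h^2(t-z)_+^2\ge0$ and $Dg_{t,h}=\mathbf 1_{[t-h^2,t]}$. The intermediate sign conditions hold for small $h$.

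Use the weight $w_\rho\ge0$ of Lemma 3(b), for which $c_0=c$. By (8), $p$ is valid. Its degree is at most $k+2M\le5k+6$. By (7) and (8),

$$\int pf_{x,h}=\int_{x-h^2}^xU_\rho+c\,\Gamma(x,h),\qquad \Gamma(x,h)=\int_{x-h^2}^xH+q!\,G_{x+h}(0).$$

Since $G_0(0)=0$ and $z^{2M}$ divides $H$, we have $\Gamma(-h,h)=O(h^{2M+2})$. The left side lies in $\Sigma V^2$, contrary to Proposition 2. $\square$

**Corollary 1 (Classification)**

(a) *The class of densities on $[0,1]$ with $f^{(k)}\ge0$ is representable for all $n$ if and only if $k\le2$. For $k\ge3$ it fails for every $n\ge2k+3$. The same holds for $f^{(k)}\le0$, with $5k+6$ in place of $2k+3$.*

(b) *If $\sigma$ is constant or alternating from 0, then $\mathcal P_\sigma$ is representable for all $n$ if and only if $\sigma_j\ne0$ for all $j\le k-2$.*

(c) *If $k\le5$, then $\mathcal P_\sigma$ is representable for all $n$ if and only if $\sigma$ has no loose index.*

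**Proof:** In (a), the index 0 is loose exactly when $k\ge3$. In (b), if $j\le k-2$ is the first index with $\sigma_j=0$, then $j-1$ is loose; if there is no such $j$, no index is loose. In (c), the only loose indices not covered by Theorem 2(b) have $k-i=4$ and $\sigma_k=\sigma_i$. Then $\sigma$ is constant or alternating from $i$, according to the value of $\sigma_{i+3}$. Theorems 1 and 2 give all three statements. $\square$

## 5 Distributions with Smooth Densities

Let $\mathcal P_{k,L}$ be the class of densities on $\mathbf R$ whose derivative of order $k-1$ is Lipschitz with constant $L$. Equivalently, $|f^{(k)}|\le L$.

**Theorem 3 (Bounded Derivatives)** *For every $k\ge2$ and $L>0$, the class $\mathcal P_{k,L}$ is not $n$-representable for any $n\ge(2k+3)(8k+19)$.*

We use Section 3.3 with $m=k$. A *knot* of a spline $f$ is a jump point of $f^{(k)}$. The test family comes from the following lemma, proved in Appendix B.

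**Lemma 4** *There are compactly supported splines $f_h\ge0$ of degree $k$ and class $C^{k-1}$, depending semi-algebraically on small $h\ge0$, with the following properties:*

(a) *All $f_h$ have the same positive integral, and $|f_h^{(k)}|\le1$.*

(b) *The support of $f_0$ is an interval $[a,b]$ with $a<0<b$, on which $|Df_0|=1$ almost everywhere. It has at most $2k+3$ knots, including $a$ and $b$. Moreover $f_0(0)=0$, and $Df_0=-1$ near 0.*

(c) *On a fixed neighborhood of 0 we have $f_h=f_0-2\nu_{-h,h}$. Elsewhere, $Df_h$ is obtained from $Df_0$ by moving knots through distances $O(h^2)$.*

**Proof of Theorem 3:** Rescaling $X$ changes $L$ arbitrarily and acts linearly on moments. We may therefore assume $L=1/\int f_0$. Up to normalization, the class then consists of the functions $f\ge0$ with $|Df|\le1$ and $\int f=\int f_0$.

Suppose that it is $n$-representable. Apply Lemma 1 to the test family $f_{t,h}(z)=f_h(z-t-h)$, $t\in(0,1)$, and move the origin to $u$.

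*A valid inequality.* Let $M=2q+5=2k+3$ and $B=4M+5$. Put
$$e=\prod_j(1-z/z_j)^B,$$
where $z_j$ runs over the knots of $f_0$. As $B$ is odd, $e$ has the sign of $-Df_0$ on $(a,b)$. By Lemma 3(b), the weight $w=w_\rho$ satisfies $|w|+w\,Df_0=0$ there.

Put $p=-(U_\rho+cH)^{(k)}$, whose degree is at most $(2k+3)B+2M=(2k+3)(8k+19)$. By (6),

$$\int_{\mathbf R}pf+\int_a^b|w|=\int_a^b\big(|w|+w\,Df\big)+c\,q!\,f(0)+\int_{\mathbf R\setminus[a,b]}pf. \tag{9}$$

We check that $p\ge0$ outside $[a,b]$. Write $p=p_0+\epsilon p_1+cp_2$, where
$$p_0=-(ez^{2M})^{(k)},\qquad p_1=(ez^{2M-1})^{(k)},\qquad p_2=-H^{(k)}.$$
By Rolle's theorem all roots of $p_0$ lie in $[a,b]$. The roots $a$ and $b$ have multiplicity exactly $B-k$.

Just inside the endpoints, $f_0$ equals $(b-z)^k/k!$ and $(z-a)^k/k!$. Since $e$ changes sign at each endpoint, $e<0$ for $z>b$, and $e$ has sign $(-1)^{k-1}$ for $z<a$. Differentiating a polynomial with only real roots preserves its sign to the right of the roots and reverses it to the left. Hence $p_0>0$ outside $[a,b]$.

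The polynomials $p_1$ and $p_2$ have lower degree than $p_0$, and vanish at $a$ and $b$ to order at least $B-k$. So $|p_1|+|p_2|\le Cp_0$ outside $[a,b]$, and $p\ge0$ there for small $\rho$.

All terms on the right of (9) are thus nonnegative on the class. Because the mass is fixed, the left side is the integral of $f$ against a valid polynomial.

*Its value on the test family.* Take $f=f_{x,h}$. On $[x-h^2,x]$ we have $Df=1$ and $w\ge0$, so the first integrand on the right of (9) equals $2w$. Elsewhere that integrand vanishes, except within distance $C(|x|+h)$ of a knot $z_j$, where $|w|\le C|z-z_j|^B$.

The last integral in (9) extends over a set of length $O(|x|+h)$. On this set $p=O((|x|+h)^{B-k})$ and $f=O((|x|+h)^k)$. These bounds are uniform in $\rho$.

Using Lemma 4(c) and (7), we find that one half of (9) equals

$$\int_{x-h^2}^xU_\rho+c\,\Gamma(x,h)+O\big((|x|+h)^{4M+6}\big),\qquad \Gamma=\int_{x-h^2}^xH+\frac{q!}2f_0(-x-h).$$

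Near the origin $\Gamma$ is a polynomial, and $\Gamma(-h,h)=O(h^{2M+2})$. Lemma 1 and Proposition 2 are now in contradiction. $\square$

The proof applies unchanged to densities on any interval long enough to contain the supports of the test family.

## 6 Ordered and Skewed Distributions

The polynomials (1) satisfy
$$P_+'=2(x+1)(x-1)^2,\qquad P_-'=2(1-x)(x+1)^2,\qquad P_\pm(-1)=0,\qquad P_\pm(1)=\tfrac83 .$$
Let $\chi$ equal $0$ on $(-\infty,-1]$, $P_+$ on $[-1,1]$ and $\frac83$ on $[1,\infty)$. Then $\chi$ is nondecreasing and

$$P_-\le\chi\le P_+. \tag{10}$$

### 6.1 Stochastically Ordered Pairs

Write $X\le_{st}Y$ if $\Pr(X>z)\le\Pr(Y>z)$ for all $z$.

**Theorem 4 (Stochastic Order)** *The closure of the set of vectors $(E[X^j],E[Y^j])_{1\le j\le n}$, over real random variables with $X\le_{st}Y$, is SDR if and only if $n\le3$.*

**Proof:** Affine functions on this set have the form $E[p_2(Y)]-E[p_1(X)]$. By monotone coupling, such a function is nonnegative if and only if $p_2(x+h)\ge p_1(x)$ for all $x$ and all $h\ge0$.

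Let $n\ge4$, and use the test family $X=t$, $Y=t+h$. By (10), the polynomials $P_\pm((z-u)/\rho)$ give a nonnegative affine function. Its value $F_\rho$ on the test family satisfies
$$F_\rho(\rho x,\rho h)=P_+(x+h)-P_-(x).$$
Lemmas 1 and 2(b) and Proposition 1(b) show that the set is not SDR.

Let $n\le3$. Taking $h=0$ shows that the cubic coefficients of $p_1$ and $p_2$ must agree. Then $p_2(x+h)-p_1(x)$ is quadratic in $x$. It is given by a symmetric $2\times2$ polynomial matrix $S(h)$ that is linear in $(p_1,p_2)$, and the condition becomes $S(y^2)\succeq0$ for all real $y$.

A univariate polynomial matrix is positive semidefinite on $\mathbf R$ if and only if it equals $Z(y)'Z(y)$ for a polynomial matrix $Z$ [4]. Here $\deg Z\le3$, so this is an SDR condition. Duality completes the proof. $\square$

### 6.2 Skewed Distributions

Call $X$ *right-skewed* if $\Pr(X\ge z)\ge\Pr(X\le-z)$ for all $z>0$. Equality gives the symmetric class, which is representable for all $n$ [12].

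**Theorem 5 (Skewness)** *The class of right-skewed distributions on $\mathbf R$ is not $n$-representable for any $n\ge10$.*

**Proof:** Suppose that it is, and apply Lemma 1 to the test family $\delta_{-t}+\delta_{t+h}$, $t\in(1,2)$. For $\rho<1$, the function
$$\Phi(z)=\operatorname{sgn}(z)\,\rho^4\chi\big((|z|-u)/\rho\big)$$
is odd, bounded, Lipschitz and nondecreasing. For right-skewed $X$ it follows that

$$E[\Phi(X)]=\int_0^\infty\Phi'(z)\big(\Pr(X\ge z)-\Pr(X\le-z)\big)\,dz\ge0 .$$

Let $\pi_\rho$ be the polynomial of degree at most 9 whose Taylor polynomials of degree 4 are $\rho^4P_+((z-u)/\rho)$ at $u$ and $-\rho^4P_-((-z-u)/\rho)$ at $-u$. It depends polynomially on $\rho$, and $\pi_0=(z^2-u^2)^4/(32u^4)$. Set

$$p_\rho=\pi_\rho+\rho^{1/2}(1+z^2)(z^2-u^2)^4+\rho^{9/2}.$$

We claim that $p_\rho\ge\Phi$ for small $\rho$, so that $p_\rho$ is valid.

At $z=\pm(u+\rho x)$ with $|\rho x|\le1$, (10) gives
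$$\pi_\rho-\Phi\ge\rho^4|P_\pm(x)-\chi(x)|-C|\rho x|^5 .$$
There is an $x_0$ such that $|P_\pm-\chi|\ge x^4/4$ for $|x|\ge x_0$. Fix $0<\eta\le1$ with $C\eta\le\frac14$. The right side is nonnegative for $x_0\le|x|\le\eta/\rho$. For $|x|\le x_0$ the deficit is $O(\rho^5)$, which the term $\rho^{9/2}$ covers.

Where $\big||z|-u\big|\ge\eta$, we have $\pi_\rho-\Phi\ge-C\rho(1+|z|^9)$, which the middle term of $p_\rho$ covers. This proves the claim.

Finally,
$$\rho^{-4}\big(p_\rho(-u-\rho x)+p_\rho(u+\rho x+\rho h)\big)\to P_+(x+h)-P_-(x)$$
uniformly on bounded sets. This contradicts Lemma 2(b) and Proposition 1(b). $\square$

## 7 Conclusions

A convex class of univariate distributions need not have an exact semidefinite description of its moments, even when it is defined by one classical property. Convexity of order at least three, a bounded derivative of order at least two, and skewness all fail to have one once enough moments are involved. For the patterns of Corollary 1, the one-parameter approach of [12] reaches every class that is representable for all $n$. Our results concern exact formulations and do not exclude convergent hierarchies or other algorithms.

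Three questions remain open:

- We do not decide the Lipschitz class $\mathcal P_{1,L}$.
- For $k\ge6$, some sign patterns are covered by neither Theorem 1 nor Theorem 2. An example is $f''\ge0$, $f^{(4)}\le0$, $f^{(6)}\ge0$.
- The threshold for $n$ is shown to be sharp only in Theorem 4.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** The first step is the argument of [15, Proposition 3.2], credited there to Hanselka. Write $K=\pi(\{y:\mathcal A(y)\succeq0\})$, with $\pi$ and $\mathcal A$ affine. Restrict $y$ to the affine hull of the solution set, and remove the common kernel of the matrices. The LMI is then strictly feasible.

By SDP duality, every affine $\ell\ge0$ on $K$ satisfies
$$\ell(\pi(y))=\operatorname{tr}(Z\mathcal A(y))+\lambda=\|Z^{1/2}\mathcal A(y)^{1/2}\|_F^2+\lambda$$
for some $Z\succeq0$ and $\lambda\ge0$. Choose a semi-algebraic feasible $y(t,h)$ with $\pi(y(t,h))=v(t,h)$ [2]. Then $\ell(v)$ is a sum of squares from the span $V_0$ of $1$ and the entries of $\mathcal A(y(t,h))^{1/2}$. These are finitely many semi-algebraic functions, independent of $\ell$.

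The second step is the classical Puiseux theorem with a parameter. There is a nonzero polynomial $\Theta(t,h)$ with the following property. Where $\Theta\ne0$, each spanning function is continuous and is a root of a polynomial over $\mathbf R[t,h]$ whose leading coefficient and discriminant divide $\Theta$. Write $\Theta=h^d\Theta_1$ with $\Theta_1(\cdot,0)\not\equiv0$, and choose $u\in I$ with $\Theta_1(u,0)\ne0$.

Take a small complex bidisc about $(u,0)$ and remove $\{h=0\}$. Over this set, whose fundamental group is $\mathbf Z$, the roots form finite unramified coverings. A substitution $h=y^N$ therefore makes all roots single-valued and holomorphic. They are bounded by a power of $1/|y|$, so they extend holomorphically after multiplication by a power of $y$.

By continuity, each spanning function agrees with one root for real $t$ near $u$ and small $h>0$. Hence every element of $V_0$ has a convergent expansion in $x=t-u$ and $h^{1/N}$, with finitely many negative powers of $h$.

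Let $V\subseteq V_0$ consist of the expansions without negative powers. Since $\ell(v)$ is bounded, each function in its sum of squares representation is bounded, and so lies in $V$. $\square$

**Proof of Lemma 2:** Give $x^jh^\alpha$ the weight $j+\theta\alpha$, and filter $V$ by lowest weight. Choose a basis $b_l$ adapted to this filtration. Its lowest weight parts $\hat b_l$, of weights $d_l$, are linearly independent polynomials in $x$ and $h^{1/N}$. Moreover,
$$\rho^{-d_l}b_l(\rho x,\rho^\theta h)\to\hat b_l(x,h)$$
uniformly on bounded sets. Independence of the limits implies that, for small $\rho$, every $\gamma=\sum\lambda_lb_l$ satisfies

$$|\lambda_l|\rho^{d_l}\le C\sup\{|\gamma(x,h)|:\ |x|\le\rho,\ 0<h\le\rho^\theta\}. \tag{11}$$

Only basis elements with $d_l\le j+\theta\alpha$ contribute to $\gamma_{j,\alpha}$, which proves (a).

For (b), take $\theta=1$ and write $F_\rho=|\sum\lambda_l(\rho)b_l|^2$, with vectors $\lambda_l(\rho)\in\mathbf R^{\dim V}$. By (11), the vectors $\rho^{d_l}\lambda_l(\rho)$ are bounded. Along a subsequence they converge to vectors $\hat\lambda_l$, and then $F=|\sum\hat\lambda_l\hat b_l|^2$. $\square$

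## Appendix B. Proof of Lemma 4

We use the perfect B-spline $\beta$ of degree $k$ [16]. It is of class $C^{k-1}$, is positive on $(0,2)$ and vanishes elsewhere. Its knots are $\zeta_j=1-\cos\frac{j\pi}{k+1}$ for $0\le j\le k+1$, and $\beta^{(k)}$ alternates between $1$ and $-1$ on the knot intervals. Thus $\beta=z^k/k!$ on $[0,\zeta_1]$, and

$$\beta(z)=\sum_{j=1}^{k+1}d_j(\zeta_j-z)_+^k\qquad(z\ge0),$$

with all $d_j\ne0$. Fix $0<\eta<\zeta_1$.

*Perturbed tails.* Move $\zeta_1,\dots,\zeta_{k+1}$ slightly, keeping the $d_j$ fixed. The $k$th derivative still alternates between $\pm1$. The function stays nonnegative on $[\eta,\infty)$: it equals $(\zeta_{k+1}-z)^k/k!$ on the last knot interval, and is positive before that by continuity.

The $k$ lower coefficients of the first polynomial piece, together with the integral over $(0,\infty)$, are nonzero multiples of the sums $\sum_jd_j\zeta_j^l$, $1\le l\le k+1$. The Jacobian of these sums is a scaled Vandermonde matrix, hence nonsingular.

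By the inverse function theorem, we can add any small polynomial of degree less than $k$ to the first piece, and independently make any small change in the integral over $(\eta,\infty)$. The knots depend smoothly and semi-algebraically on these data.

*The central piece.* For even $k$, let $\varphi=z^k/k!$. For odd $k$, fix a small $\kappa>0$ and let

$$k!\,\varphi(z)=\kappa z^{k-1}-z^k+2(z-\kappa^2)_+^k .$$

This is nonnegative for $z\le\kappa$. For $z\ge\kappa$ it is nonnegative provided that $2(1-\kappa)^k\ge1$. In both cases $\varphi(0)=0$, $D\varphi=-1$ near 0, and $\varphi\ge|z|^k/k!$ for $z\le0$.

On $[-\eta,\eta]$ define $f_h=\varphi-2\nu_{-h,h}$. By (7), the subtracted term vanishes for $z\ge-h$. For $z\le-h$ it is at most $2kh^2|z|^{k-1}/k!$, which does not exceed $|z|^k/k!$ when $2kh\le1$. So $f_h\ge0$. The subtraction changes $Df_h$ from $-1$ to $1$ on $[-h-h^2,-h]$.

*Gluing.* Near $\pm\eta$, the function $f_h$ equals $|z|^k/k!$ plus a small polynomial of degree less than $k$. Extend it to the right by a perturbed tail that does not depend on $h$. Extend it to the left by a reflected perturbed tail, with its integral chosen so that $\int f_h$ is independent of $h$.

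The data of the left tail vary by $O(h^2)$, and hence so do its knots. Finally, $f_0$ has $k+1$ knots in each tail, and one more at $\kappa^2$ when $k$ is odd. This establishes (a), (b) and (c). $\square$
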